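# The Depth of a Universal Neural Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural choice models aim to replace hand-built models of customer behaviour with a single architecture. The Gated-Assort-Net of Wang, Cai, Li and Talluri (2023) fits the standard choice models in experiments with one or two layers, but its approximation error has not been bounded. We show that exactly three layers are needed to represent all random utility models on $n$ products with polynomial size. Three layers suffice on all assortments simultaneously. Two layers, of any width, need weights of norm $\exp(n^{1-\delta})$ before their optimal assortments can be trusted, which is nearly the cost of a lookup table. For prediction under a fixed assortment distribution, the power of two layers depends on an unusual detail of the Gated-Assort-Net, the rectifier on its output. With it, two layers of quasi-polynomial size fit every random utility model under every distribution. Without it, two layers with quasi-polynomial weights can have unbounded excess cross-entropy.

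## 1 Introduction

How large must a neural network be to stand in for an arbitrary population of rational customers? If it is large enough to predict their purchases, is it also large enough to choose what to offer them?

Wang et al. (2023) proposed the Gated-Assort-Net (GAsN), which passes the offered assortment through fully connected layers and applies a softmax over the offered products. An integer program over the trained network then selects an assortment. In their experiments, one or two layers recover multinomial logit, Markov chain, mixed logit and ranking-based models. They conclude that a shallow network is enough. Depth matters here because each layer adds binary variables to the integer program. Their theory bounds the estimation error and leaves the approximation error open.

All four of those models are random utility models (RUMs), so the question is how many layers are needed for that class. Known depth separations do not answer it, for three reasons. The target must be the aggregate behaviour of utility maximizers. The softmax is an additional nonlinearity. And the cross-entropy loss pays little attention to products that rarely sell.

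Our contributions are as follows.

1. Three layers of polynomial size approximate every RUM on all assortments. One such network is near-optimal for every revenue vector and every constraint (Theorem 1).
2. Two layers of quasi-polynomial size approximate every RUM on average, under any assortment distribution (Theorem 2). The construction uses the rectifier that the GAsN applies to its last layer.
3. That rectifier is necessary. With the usual linear output, two layers with quasi-polynomial weights cannot guarantee even a bounded error (Theorem 3). This is our main technical result. It rests on a RUM in which at least half of the customers can be distributed over the offered products according to an arbitrary function.
4. With or without the rectifier, two layers need nearly exponential weights to support assortment optimization, even without constraints (Theorem 4).

| Network | Prediction, any assortment distribution | Optimization, all revenue vectors |
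|---|---|---|
| Two layers, linear output | quasi-polynomial norm fails | norm $\exp(n^{1-\delta})$ fails |
| Two layers, rectified output | quasi-polynomial size suffices | norm $\exp(n^{1-\delta})$ fails |
| Three layers | polynomial size suffices | polynomial size suffices |

The lower bounds are asymptotic and worst-case, so they do not conflict with experiments on a few dozen products.

## 2 Literature Review

### 2.1 Neural Network Models of Choice

McFadden and Train (2000) show that mixed logit models approximate RUMs, and Aouad and Désir (2022) build a neural architecture on such mixtures. A second line of work keeps a single softmax and lets utilities depend on the assortment (Seshadri et al. 2019, Wang et al. 2023). In that line, Zhang et al. (2026) relate depth to the order of the interactions that a network expresses.

The closest result is due to Xiao and Jia (2026), who study circuits of logit units. On a fixed three-item task that no RUM produces, they show that a third layer reduces the required norm by a factor $1/\epsilon$. Our separations concern ordinary ReLU networks, hold within the RUM class, and are superpolynomial in the number of products.

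Chierichetti et al. (2021) approximate any RUM by a small sample of its rankings. Our Lemma 1 is their argument in Kullback–Leibler form, and Theorem 1 follows easily from it. Chierichetti et al. (2024) determine how large the observed assortments must be to identify a RUM approximately.

### 2.2 Depth Separation

**Separations for general functions:** Two layers are known to be weaker than three for threshold circuits (Hajnal et al. 1993) and for regression (Eldan and Shamir 2016). Safran et al. (2024) obtain a separation at constant accuracy. Like us, they bound the weights. The softmax bottleneck of Yang et al. (2018) is caused by limited width, whereas our lower bounds allow any width.

**Techniques we borrow:** Theorem 2 uses the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993), made one-sided by squaring as in Braverman (2010). Theorem 4 uses the pattern matrix method and the hard formulas of Sherstov (2011, 2022). The model behind Theorem 3 draws on instance hiding (Beaver and Feigenbaum 1990) and on the successive corrections in gate teleportation (Gottesman and Chuang 1999). Its analysis uses the polynomial method (Nisan and Szegedy 1994) and simulates linear queries in the manner of Chattopadhyay et al. (2023) and Beame and Koroth (2023).

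## 3 Problem Setup

There are $n\ge2$ products, one of which is the no-purchase option. We identify a nonempty assortment $S$ with its indicator vector $(s_1,\dots,s_n)$. Logarithms are natural, and $0<\epsilon\le1/2$.

**Random Utility Model (RUM):** A RUM is a distribution over rankings of the products (Block and Marschak 1960). A customer draws a ranking and chooses her highest-ranked offered product. We write $\mathcal P_S=\mathbb P(\cdot\mid S)$ for the resulting distribution.

**Gated-Assort-Net (GAsN):** An $L$-layer GAsN computes
$$z_0=S,\qquad z_l=(W_lz_{l-1}+b_l)^+\quad(l=1,\dots,L),\qquad g_i(S)=\frac{e^{z_{L,i}}}{\sum_{j\in S}e^{z_{L,j}}}\quad(i\in S).$$
The entries of $z_L$ are the *logits*. The *width* is the size of the largest layer. The *norm* is at most $B\ge1$ if every row of every $W_l$ has $\ell_1$-norm at most $B$ and every bias has absolute value at most $B$. This is the parameter set of Wang et al. (2023). A network has *linear output* if the rectifier of layer $L$ is omitted.

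**Prediction:** Under an assortment distribution, the error is $\mathbb E_S[\mathrm{KL}(\mathcal P_S,g(S))]$. This equals the excess cross-entropy over the true model.

**Optimization:** Given revenues $\mu_i\ge0$ with maximum $\bar\mu$, let $\mathrm{Rev}(S)=\sum_i\mu_i\mathbb P(i\mid S)$. The no-purchase option earns nothing and is always offered, so we omit it when listing an assortment. Over a family of feasible assortments, $S^*$ maximizes $\mathrm{Rev}$ and $\hat S$ maximizes the predicted revenue $\sum_i\mu_ig_i(S)$.

## 4 Approximation by Neural Choice Models

### 4.1 Three Layers

Given $K$ rankings $\succ_1,\dots,\succ_K$, define
$$x_{ik}(S)=\Big(1-\sum_{j\succ_k i}s_j\Big)^+,\qquad c_i(S)=\sum_{k=1}^Kx_{ik}(S).\tag{1}$$
For $i\in S$, the count $c_i(S)$ is the number of these rankings that choose $i$.

**Lemma 1.** *For every RUM there are $K=O(n\epsilon^{-1}\log^2(n/\epsilon))$ rankings, with $K\ge n$, such that the logits $\log(1+c_i(S))$ have KL error at most $\epsilon$ on every assortment.*

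The proof is in Appendix A.

**Theorem 1.** *For every RUM there is a three-layer GAsN of width $nK$ and norm at most $K$, with $K$ as in Lemma 1, such that $\mathrm{KL}(\mathcal P_S,g(S))\le\epsilon$ for all $S$. For every revenue vector and every feasible family, this network satisfies*
$$\mathrm{Rev}(S^*)-\mathrm{Rev}(\hat S)\le\bar\mu\sqrt{2\epsilon}.\tag{2}$$

*Proof.* The first layer computes the $x_{ik}$. The second computes $(c_i-j)^+$ for $0\le j<K$. The third combines these into the piecewise linear interpolant of $\log(1+c_i)$, with coefficients of absolute sum at most $2\log2$. By Pinsker's inequality, true and predicted revenues differ by at most $\bar\mu\sqrt{\epsilon/2}$ on every assortment. This gives (2). ∎

Theorem 1 bounds the approximation term in Corollary 1 of Wang et al. (2023). It follows that maximum likelihood over these three-layer networks learns every RUM, under every assortment distribution, from $\mathrm{poly}(n,1/\epsilon)$ transactions.

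### 4.2 Two Layers with Rectified Output

Two layers compute the counts $c_i$, so the third layer is spent on a logarithm. On average it can be avoided.

**Theorem 2.** *For every RUM and every assortment distribution there is a two-layer GAsN of width and norm $\exp(O(\log^3(n/\epsilon)))$ with $\mathbb E_S[\mathrm{KL}(\mathcal P_S,g(S))]\le\epsilon$.*

The proof is in Appendix A. Before rectification, the logits are usually accurate and never much too large, but they are occasionally very negative. The rectifier limits the cost of those failures.

### 4.3 Two Layers with Linear Output

**Theorem 3.** *For every integer $\gamma\ge1$ and all sufficiently large $n$, there are a RUM on $n$ products and an assortment distribution with the following property. Every two-layer network with linear output, of any width and of norm at most $\exp(\log^\gamma n)$, satisfies*
$$\mathbb E_S[\mathrm{KL}(\mathcal P_S,g(S))]\ge\gamma\log\log n.$$

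Taking $\gamma=4$ shows that Theorem 2 fails without the output rectifier, even when the permitted error is an arbitrarily large constant.

The obvious way to make a product's share hard to compute is to let other products intercept its customers. But the interceptors then take most of the sales, and their shares are easy to compute, so the average error is small. We need a market in which the hard products intercept one another's customers.

In our model each customer's ranking encodes a procedure that evaluates an arbitrary function $F$ at a private point $x$. The product she buys reveals $F(x)$ and nothing else about $x$. Market shares then form the histogram of $F$. We plant a value $y^*$ at $c$ points of $F$ and show that its expected relative logit is almost linear in $c$ for small $c$. A good predictor needs a large jump between $c=0$ and $c=1$. The proof is in Appendix B.

## 5 Assortment Optimization for Neural Choice Models

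The network of Theorem 2 may be wrong on rare assortments, and an optimizer searches all assortments. One might still hope that two layers can locate the optimum without being accurate everywhere. The next theorem rules this out.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $n$, some RUM with $n$ products and at most $n^C$ rankings has the following property. Consider any two-layer network, with rectified or linear output, of any width and of norm at most $\exp(n^{1-\delta})$.*

*(a) For some nonzero revenue vector, with no constraints, every maximizer $\hat S$ has $\mathrm{Rev}(S^*)-\mathrm{Rev}(\hat S)\ge\bar\mu n^{-C}$.*

*(b) For some nonzero revenue vector and some feasible family of two assortments, $\mathrm{Rev}(S^*)\ge\bar\mu n^{-C}$ and $\mathrm{Rev}(\hat S)/\mathrm{Rev}(S^*)\le1/n$.*

*There is also a Markov chain choice model (Blanchet et al. 2016) for which (b) holds up to norm $\exp(c_0\sqrt n)$, where $c_0>0$ is an absolute constant.*

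The proof is in Appendix C. By (2), a three-layer network of polynomial size avoids both failures. The exponent $1-\delta$ is nearly tight, since one hidden unit per assortment reproduces the logits of Lemma 1 with norm $O(2^n\log K)$.

**Corollary 1.** *The least $L$ for which $L$-layer GAsNs of width and norm $\mathrm{poly}(n,1/\epsilon)$ approximate every RUM within KL error $\epsilon$ on all assortments is $L=3$.*

*Proof.* Theorem 1 gives sufficiency. Any network with this accuracy satisfies (2). For two layers and $\epsilon=n^{-2C}/4$, this contradicts Theorem 4(a). One layer is a special case of two. ∎

## 6 Extensions and Discussions

Wang et al. (2023) use width $n$ by default, whereas Theorem 1 uses roughly $n^2$. At a larger constant depth their default is almost enough, provided we allow weights with $O(n)$ bits.

**Proposition 1.** *For every $\eta>0$ there is an $L$ such that every RUM has an $L$-layer GAsN of width $O((n/\epsilon)^{1+\eta})$ with KL error at most $\epsilon$ on all assortments.*

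*Proof.* Take the rankings of Lemma 1 for error $\epsilon/2$. For integer $v$ we have $\mathbf 1[v\ge1]=v^+-(v-1)^+$, so we may use threshold gates.

Consider a ranking $\sigma(1)\succ\dots\succ\sigma(n)$. Each binary digit of its chosen product is the single gate $\mathbf 1[\sum_j\pm2^{n-j}s_{\sigma(j)}\ge1]$, where the sign is positive exactly when that digit of $\sigma(j)$ is one.

One can sort $r$ keys of $b$ bits in constant depth with $O(r^2b)$ gates, by comparing all pairs and selecting by rank. Columnsort (Leighton 1985) reduces sorting $r$ keys to four rounds of sorting disjoint groups of $O(r^{2/3})$ keys. A constant number of recursions gives constant depth and $O(r^{1+\eta/2}b)$ gates.

Form a key $2i$ for each ranking that chooses $i$, and add one marker $2i+1$ for every product $i$. After sorting, marker $2i+1$ has position $i$ plus the number of choices among $1,\dots,i$. Replace each marker by its position and every other key by $K+n+1$, and sort again. The counts are affine functions of the first $n$ outputs.

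Finally, interpolate each $\log(1+c_i)$ within $\epsilon/4$ using $O(\epsilon^{-1}\log K)$ units. This changes every log-probability by at most $\epsilon/2$. ∎

## 7 Conclusion and Future Directions

A GAsN of polynomial size needs exactly three layers to represent all RUMs on all assortments. Two layers of quasi-polynomial size suffice for prediction, but only if the output is rectified. We close with two directions.

- **The remaining two-layer cases.** We do not know whether Theorem 2 holds with polynomial size, or on all assortments when $\epsilon$ is fixed. Our lower bounds do not cover unrestricted weights or residual connections.
- **Training and small catalogues.** Our theorems concern which networks exist, and they do not say what gradient descent finds. Theorem 3 also needs an extremely large $n$. Whether the output rectifier helps at practical sizes is an empirical question.

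## A Proofs for Subsections 4.1 and 4.2

**Proof for Lemma 1.** Let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We use the standard bounds $h^2\le\mathrm{KL}$ and $h^2\le\|p-q\|_1$, together with two published facts.

- $\mathrm{KL}(p,q)\le(2+\log\max_ip_i/q_i)\,h^2(p,q)$ (Birgé and Massart 1998).
- The empirical distribution $\hat p$ of $K$ draws from a distribution $p$ on at most $n$ points satisfies $\Pr[\mathrm{KL}(\hat p,p)>\eta]\le(K+1)^ne^{-K\eta}$ (Cover and Thomas 2006, Chapter 11).

Draw $K\ge n$ independent rankings from the RUM, and put $\eta=n\log(4K+4)/K$. By a union bound, some draw has $h^2(\hat p_S,\mathcal P_S)\le\eta$ for all $S$.

The stated logits give $q_i=(1+c_i)/(K+|S|)$. Thus $\|q-\hat p_S\|_1\le2n/K$ and $q_i\ge1/(2K)$. By the triangle inequality for $h$,
$$\mathrm{KL}(\mathcal P_S,q)\le(2+\log 2K)(2\eta+4n/K)=O(n\log^2K/K).$$
This is at most $\epsilon$ for a $K$ of the stated order. ∎

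**Proof for Theorem 2.** Take the rankings of Lemma 1 for error $\epsilon/3$, and let $\Lambda=\log(1+K)$.

*The logarithm as an average.* For $x\in\{0,1\}^K$ with $|x|$ ones, Frullani's integral gives
$$\log(1+|x|)=\int_0^\infty(1-e^{-\lambda|x|})\,\frac{e^{-\lambda}}{\lambda}\,d\lambda .$$
Write $\mathrm{OR}_A(x)=\max_{k\in A}x_k$, with value zero for empty $A$. The factor $1-e^{-\lambda|x|}$ is the mean of $\mathrm{OR}_A(x)$ when $A$ contains each index independently with probability $1-e^{-\lambda}$. So $\log(1+|x|)$ is a nonnegative combination of the $\mathrm{OR}_A$ with $A\neq\emptyset$. Evaluating at the all-ones vector shows that the total weight is $\Lambda$.

Sample sets according to these weights. Hoeffding's inequality and a union bound give $J=O(K\Lambda^2/\epsilon^2)$ sets with
$$\Big|\frac\Lambda J\sum_{j=1}^J\mathrm{OR}_{A_j}(x)-\log(1+|x|)\Big|\le\frac\epsilon6\quad\text{for all }x.\tag{3}$$

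*One-sided polynomials.* Put $\eta=\epsilon/(3nJ(\Lambda+\log n))$. For each integer $1\le l\le\log_2K+2$, draw $\lceil8\log(1/\eta)\rceil$ independent sets $U$ that contain each index independently with probability $2^{-l}$. Define
$$p_A(x)=1-\prod_U\Big(1-\sum_{k\in A\cap U}x_k\Big)^2.$$
We always have $p_A\le\mathrm{OR}_A$. Equality holds if $\mathrm{OR}_A(x)=0$, or if some $A\cap U$ contains exactly one nonzero coordinate.

Suppose $A$ contains $w\ge1$ nonzero coordinates. A set with $2^{-l}\in(\frac1{4w},\frac1{2w}]$ contains exactly one of them with probability at least $1/8$. Hence $\Pr[p_A(x)\ne\mathrm{OR}_A(x)]\le\eta$ for every $x$.

*The network.* Use the logits
$$z_i=\Big(\frac\Lambda J\sum_{j=1}^Jp_{A_j}(x_{i1},\dots,x_{iK})\Big)^+.$$
By (1), a monomial in the $x_{ik}$ indicates that $S$ avoids a fixed set of products, so it is a single first-layer unit. Each $p_A$ has degree $D=O(\log^2(n/\epsilon))$. Its number of monomials and its absolute coefficient sum are at most $1+(K+1)^D$. This gives the stated width and norm.

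Fix $S$. With probability at least $1-nJ\eta$, all the polynomials are exact. By (3), every log-probability is then within $\epsilon/3$ of that in Lemma 1, so the KL error is at most $2\epsilon/3$. In every case the logits lie in $[0,\Lambda]$, so the error is at most $\Lambda+\log n$.

The expected error at $S$ is therefore at most $\epsilon$. Average over $S$ and fix the best choice of the sets $U$. ∎

## B Proof for Subsection 4.3

### B.1 Two-layer Logits

A *wave* is a function $S\mapsto e^{\mathrm i\langle\theta,S\rangle}$ with $\theta\in\mathbb R^n$. The *weight* of a countable linear combination is the sum of the moduli of its coefficients. The following Fourier expansion is standard.

**Lemma 2.** *In a two-layer network of norm at most $B$, each entry of $W_2z_1+b_2$ is a combination of waves of weight at most $4B^2$.*

*Proof.* The input $v$ of each hidden unit lies in $[-2B,2B]$. Let $\tau$ be the $8B$-periodic extension of $|v|$ from $[-4B,4B]$. Its Fourier series has constant term $2B$, and the remaining terms have weight $2B$. On $[-2B,2B]$,
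$$v^+=\tfrac12\big(\tau(v)+\tau(v+2B)-2B\big),$$
which has weight at most $3B$. An output entry thus has weight at most $3B^2+B$. ∎

### B.2 The Choice Model

Fix the constants
$$d=18\gamma+9,\qquad h=8d,\qquad u=h(d+1),\qquad R=(20u)^u.$$
Implied constants below may depend on $\gamma$. Let $t$ be a large prime, let $\mathbb F$ be the field with $t$ elements, and put $m=\lfloor t/(8u)\rfloor$.

Let $\mathcal X\subset\mathbb F^t$ consist of the 0/1 vectors with exactly $d$ ones, and let $\mathcal Y=\mathbb F^h$. Their sizes are $k=\binom td$ and $N=t^h$. A *state* is an arbitrary map $F:\mathcal X\to\mathcal Y$.

For a state $F$ and shifts $\delta_1,\delta_2,\ldots\in\mathbb F^t$, define polynomial maps from $\mathbb F^t$ to $\mathcal Y$ by
$$Q(v)=\sum_{x\in\mathcal X}F(x)\prod_{l:\,x_l=1}v_l,\qquad Q_{\delta_1\dots\delta_e}(v)=Q_{\delta_1\dots\delta_{e-1}}(v)-Q_{\delta_1\dots\delta_{e-1}}(v+\delta_e).$$
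The map $Q$ has degree at most $d$ and agrees with $F$ on $\mathcal X$. Each difference lowers the degree, so $d+1$ differences give zero. Telescoping gives, for any shifts,
$$F(x)=\sum_{e=1}^{d+1}Q_{\delta_1\dots\delta_{e-1}}(x+\delta_e).\tag{4}$$

**Attempts.** In an *attempt* on $F$, a customer holds a point $x\in\mathcal X$. She goes through the $u$ stages $(j,e)$, with $1\le j\le h$ and $1\le e\le d+1$, in lexicographic order. For each stage she holds a list of $m$ *guesses* $(b,a)\in\mathbb F^t\times\mathbb F$. A guess at stage $(j,e)$ is *right* if $a$ is the $j$-th coordinate of $Q_{\delta_{j,1}\dots\delta_{j,e-1}}(b)$.

She tries the guesses in order and writes each wrong one into a *record*. At the first right guess $(b,a)$, she writes only the shift $\delta_{j,e}=b-x$. She remembers $a_{j,e}=a$ and moves to the next stage.

If all $m$ guesses of a stage are wrong, the attempt is *aborted*. If she passes every stage, it is *complete*, with result $y\in\mathcal Y$ given by $y_j=\sum_ea_{j,e}$. By (4), the result is $F(x)$.

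**Items.** There are $R$ states $F_1,\dots,F_R$. A customer makes attempts on them in order until one is complete. Her type consists of all her points and guesses, drawn independently and uniformly.

Let $\mathcal T_r$ be the set of all possible sequences of $r-1$ aborted records followed by one complete record. The *items* are the pairs $(T,y)$ with $T\in\bigcup_{r\le R}\mathcal T_r$ and $y\in\mathcal Y$, together with all sequences of $R$ aborted records. Their number $n_0$ satisfies $\log n_0=O(t^2\log t)$.

An item is *valid* if every guess recorded in it is wrong, given the states and the recorded shifts. The validity of $(T,y)$ does not depend on $y$.

Put $p=(1-(1-1/t)^m)^u$ and $p_r=(1-p)^{r-1}p$. For large $t$ we have $p\ge1/R$, and hence $\sum_{r\le R}p_r\ge1/2$.

**Lemma 3.** *There is a distribution over rankings of the items, not depending on the states, with the following property. If exactly the valid items are offered, then $(T,y)$ with $T\in\mathcal T_r$ is chosen with probability*
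$$p_r\,\omega(T)\,\mathbf 1[T\text{ valid}]\,\frac{|F_r^{-1}(y)|}{k}.$$
*Here $\omega(T)\ge0$ depends only on $T$ and $F_1,\dots,F_{r-1}$. Its sum over the valid members of $\mathcal T_r$ is $1$, and its sum over all of $\mathcal T_r$ is at most $R$.*

*Proof.* For a fixed type, the procedure is a binary decision tree that branches on "wrong" and "right". Each leaf determines an item without reference to the states. Distinct leaves give distinct items, because a record shows the number of wrong guesses at each stage.

Rank these items by the lexicographic order of their leaves, with "wrong" first, and rank all other items lower. The item at the true leaf is valid. Any earlier leaf departs from the true path by recording a right guess as wrong, so its item is invalid. The customer therefore chooses the item at the true leaf.

Now fix $x$ and a complete record with $f_1,\dots,f_u$ wrong guesses at its stages. An invalid record is never produced. A valid one is produced exactly when each list begins with the recorded guesses, followed by the unique right guess with $b=x+\delta_{j,e}$. This has probability
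$$\prod_{l=1}^u t^{-(t+1)(f_l+1)},$$
which depends on neither $x$ nor the state. So $x$ is uniform given the record, and the result $F_r(x)$ equals $y$ with probability $|F_r^{-1}(y)|/k$.

The displayed products sum to $(m/t)^u\le1$ over all complete records. They sum to $p$ over the valid ones, since each guess is right with probability $1/t$. Define $\omega(T)$ as this product, multiplied by the probability of the $r-1$ aborted records of $T$ and divided by $p_r$. ∎

**Products.** Each item has $n_0^5$ copies, which every customer ranks consecutively in a fixed order. The products are these copies and a no-purchase option, which is ranked last.

### B.3 The Assortment Distribution

Let $\bar c=\lfloor k/t\rfloor$. For $0\le c\le\bar c$, a *$c$-planted state* is drawn as follows. Choose a uniform $y^*\in\mathcal Y$ and a uniform $c$-subset $X\subseteq\mathcal X$. Set $F=y^*$ on $X$, and draw the other values independently and uniformly.

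Each $F_r$ is an independent planted state with its own random $c$. With probability $1/3$ each, $c$ is $0$, is $2$, or is uniform on $\{1,\dots,\bar c\}$.

For each valid item independently, draw an integer $J\ge1$ with generating function $\mathbb E\zeta^J=1-\sqrt{1-\zeta}$. Sample $J$ copies of the item uniformly with replacement, and offer those that appear. Offer the no-purchase option and no copies of invalid items.

The heavy tail of $J$ prevents a hidden unit from counting valid items. We use it through the following inequality, whose version without repeated copies is known (see Dungey 2011).

**Lemma 4.** *Give real phases $\theta_j$ to the copies of a valid item, and define $a$ by $1-a=\mathbb E\exp(\mathrm i\sum_{j\text{ offered}}\theta_j)$. Then*
$$|1-a|\le\min\{1,\ 1-|a|/4+4/n_0\}.\tag{5}$$

*Proof.* The bound $|1-a|\le1$ is immediate. If repeated copies were counted with multiplicity, we would obtain $a'=\sqrt{1-\zeta}$, where $\zeta$ is the average of the $e^{\mathrm i\theta_j}$.

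We have $\Pr[J>j]=\binom{2j}j4^{-j}\le j^{-1/2}$. Splitting at $J=n_0^2$ shows that a repeat has probability at most $3/(2n_0)$. Hence $|a-a'|\le3/n_0$.

It remains to show $|1-a'|\le1-|a'|/4$. Write $a'=\rho e^{\mathrm i\phi}$ with $\cos\phi\ge0$, and assume $\rho>0$. The condition $|1-a'^2|\le1$ says that $4\cos^2\phi-\rho^2\ge2$. Since $2\cos\phi+\rho\le4$, we get $2\cos\phi-\rho\ge1/2$. Thus
$$|1-a'|^2=1-\rho(2\cos\phi-\rho)\le1-\rho/2\le(1-\rho/4)^2.\qquad∎$$

### B.4 Expected Waves Are Nearly Polynomials

Fix $r$ and all states except $F=F_r$. Discard the items that the fixed states make invalid.

A *query* is an expression $\sum_x\xi_xF(x)\in\mathcal Y$ with coefficients $\xi_x\in\mathbb F$. One query determines whether a guess is right. Each remaining item has at most $um\le t/8$ guesses about $F$.

**Lemma 5.** *Fix $y^*$. Let $G\in[0,1]$ be determined by at most $t$ fixed queries, and let*
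$$\Psi=\prod_{w\text{ valid}}(1-a_w),$$
*where each $a_w$ satisfies (5). Let $s\ge1$ be an integer such that $q=97st$ is at most $k/4$. Then some polynomial in $c$ of degree at most $2q$ is within $60e^{-s}$ of $\mathbb E_c[G\Psi]$ for all $c=0,\dots,\bar c$. The expectation is over a $c$-planted state with the given $y^*$.*

*Proof.* We construct an estimator of $G\Psi$ that can be simulated with at most $2q$ *probes*, where a probe asks whether a point belongs to $X$.

*Step 1: Answering queries by probes.* Maintain the set $U$ of unprobed points, and express every $F(x)$ as a known affine function of the values on $U$. Call a query *known* if it is constant after this substitution.

To answer any other query, probe a point $x\in U$ that has a nonzero coefficient in it. If $x\in X$, substitute $F(x)=y^*$ and continue. If $x\notin X$, reveal the answer and solve the resulting equation for $F(x)$.

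In the second case the answer is uniform on $\mathcal Y$ and independent of the other unprobed values. By induction, the following statements hold.

- Given $X$ and the history, the values on $U\setminus X$ are independent and uniform.
- The history can be generated from probes and independent randomness, without knowing $c$.
- Given the history, $X\cap U$ is a uniform subset of $U$ of the remaining size.

While at most $2q$ probes have been made, an unprobed point lies in $X$ with conditional probability at most $\bar c/(k/2)\le2/t$. A guess whose query is not known is then right with conditional probability at most $3/t$.

Call an item *open* if none of its guesses is known to be right. Every valid item is open. By a union bound, while at most $2q$ probes have been made,
$$\Pr[w\text{ valid}\mid\text{history}]\ge5/8\qquad\text{for every open }w.\tag{6}$$

Each negative probe finishes a query. If $q$ queries need more than $2q$ probes, at least $q$ of the first $2q$ probes are therefore positive. We call this an *overflow*. Its probability is at most $2^{2q}(2/t)^q\le e^{-33s}$.

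*Step 2: Reducing the open weight.* Let
$$A=\sum_{w\text{ open}}|a_w|,\qquad Y=\sum_{w\text{ valid}}|a_w|.$$
While $A>32s$, and for at most $8s$ rounds, sample an open item with probability $|a_w|/A$ and check its validity by queries. Call the round a *hit* if the item is valid. If all $8s$ rounds are used, output zero.

We bound the contribution of this outcome to $\mathbb E_c|\Psi|$. If $Y>4s$, then (5) gives $|\Psi|\le e^{4-s}$. Otherwise we compare two bounds on the chance of a hit.

- Given the history alone, it is at least $5/8$ by (6), unless an overflow has occurred.
- Given also $F$, it is $Y/A$, which is at most $1/8$ when $Y\le4s$.

By the Azuma–Hoeffding inequality, the probability of $8s$ rounds with no overflow and at most $3s$ hits is at most $e^{-s}$. The probability of $Y\le4s$ and at least $3s$ hits is also at most $e^{-s}$. Hence
$$\mathbb E_c\big[|\Psi|\,\mathbf 1[\text{all rounds used}]\big]\le(e^4+3)e^{-s}.$$

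*Step 3: Expanding the product.* In the remaining case $A\le32s$, and
$$\Psi=\sum_I\Big(\prod_{w\in I}(-a_w)\Big)\mathbf 1[\text{all items of }I\text{ are valid}],$$
where $I$ ranges over sets of open items. This combination has weight at most $e^{32s}$. The terms with $|I|>88s$ have weight at most $e^{-88s}e^{eA}\le e^{-s}$, and we drop them.

Sample one remaining term with probability proportional to the modulus of its coefficient. Evaluate it and $G$ by queries, and output their product divided by the sampling probability. The output has modulus at most $e^{32s}$. Its mean, given $F$ and the history of Step 2, is within $e^{-s}$ of $G\Psi$.

*Step 4: The degree.* The estimator makes at most $(8s+88s+1)t\le q$ queries. Modify it to output zero on an overflow, which changes its mean by at most $e^{32s}e^{-33s}$. Its total bias is at most $(e^4+5)e^{-s}\le60e^{-s}$.

By Step 1, it is now a random decision tree on $X$ of depth at most $2q$, whose distribution does not depend on $c$. A leaf with $i$ positive and $j$ negative probes is reached with probability
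$$\frac{(c)_i\,(k-c)_j}{(k)_{i+j}},$$
where $(\cdot)_i$ is the falling factorial. The mean output is thus a polynomial in $c$ of degree at most $2q$. ∎

### B.5 Proof for Theorem 3

Choose a prime $t$ between $\frac12(\log n)^{1/3}$ and $(\log n)^{1/3}$. For large $n$ the model has $n_0^6+1\le n$ products. Add products that are never offered to reach exactly $n$. Consider a two-layer network with linear output and norm $B$, where $\log B\le\log^\gamma n\le(2t)^{3\gamma}$.

*Reduction to one attempt.* Only the first offered copy of a valid item $w$ can be bought. Let $z_w$ be its logit. For valid $T\in\mathcal T_r$, define
$$g(y\mid T)=\frac{e^{z_{(T,y)}}}{\sum_{y'}e^{z_{(T,y')}}},\qquad \mathrm{CE}(T)=-\frac1k\sum_{x\in\mathcal X}\log g(F_r(x)\mid T).$$
Group these first copies by $T$, and put all other products in one further group. The histogram of $F_r$ has entropy at most $\log k$. Lemma 3 and the chain rule for KL divergence give
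$$\mathrm{KL}(\mathcal P_S,g(S))\ge\sum_{r=1}^Rp_r\sum_{T\in\mathcal T_r\text{ valid}}\omega(T)\big(\mathrm{CE}(T)-\log k\big).\tag{7}$$

Fix $r$ and the other states. Draw a $c$-planted state $F=F_r$. Then independently draw the offered copies and a valid $T\in\mathcal T_r$, the latter with probability $\omega(T)$. Define
$$\ell(c)=\mathbb E_c\,\mathrm{CE}(T),\qquad H(c)=\mathbb E_c\Big[\frac1k\sum_xz_{(T,F(x))}-z_{(T,y^*)}\Big],$$
where $y^*$ is now random too.

Let $\bar\ell$ be the mean of $\ell(c)$ under the distribution of $c$ in B.3. Since $\ell\ge0$, we have $\ell(0)+\ell(2)\le3\bar\ell$ and $\ell(c)\le3\bar c\,\bar\ell$. We bound $\bar\ell$ from below by estimating the second difference of $H$ in two ways.

*Lower bound on the second difference.* The definitions give $H(c)=\mathbb E_c[-\log g(y^*\mid T)]-\ell(c)$. We record three facts.

- For $c=0$, the value $y^*$ is independent of $(S,T)$. Jensen's inequality gives $H(0)\ge\log N-\ell(0)$.
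- For $c=1$, the state is uniform and the planted point is independent of it. Hence $H(1)=0$.
- For every $c$, we have $0\le-c\log g(y^*\mid T)\le k\,\mathrm{CE}(T)$. Hence $|cH(c)|\le k\ell(c)$, and also $H(c)\ge-\ell(c)$.

In particular,
$$H(0)-2H(1)+H(2)\ge\log N-3\bar\ell.\tag{8}$$

*Approximation of $H$ by a polynomial.* Let $w$ be a valid item. Condition on its offered copies, expand its logit by Lemma 2, and average over the copies of the other items. Then average over the copies of $w$. By independence and Lemma 4, $\mathbb E[z_w\mid F]$ is a fixed combination of functions $\Psi$ as in Lemma 5, of weight at most $4B^2$.

Now expand $H$ over $T$, $x$ and the value $y$ of $F(x)$. For each $y^*$ this gives a combination of terms $\mathbb E_c[G\Psi]$, where $G$ is $\mathbf 1[T\text{ valid}]$ or $\mathbf 1[T\text{ valid},\,F(x)=y]$. The coefficients do not depend on $c$, and their weight is at most $4B^2R(N+1)$.

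Apply Lemma 5 with
$$s=\lceil\log(240B^2R(N+1)k)\rceil=O(t^{3\gamma}).$$
This is allowed because $k=\Theta(t^{18\gamma+9})$. Averaging over $y^*$ and taking real parts gives a real polynomial $\tilde H$ with $|\tilde H-H|\le1/k$ on $\{0,\dots,\bar c\}$. Its degree is less than some $\Delta=O(t^{3\gamma+1})$.

*Upper bound on the second difference.* Let $\varphi(c)=c\tilde H(c)$. At the integers of $[0,\bar c]$ we have $|\varphi|\le3\bar ck\bar\ell+1$. Markov's inequality for polynomials states that
$$\|\varphi'\|\le(2\Delta^2/\bar c)\|\varphi\|$$
in the supremum norm on $[0,\bar c]$. Every point of this interval is within $1/2$ of an integer, and $\Delta^2\le\bar c/2$. Therefore $\|\varphi\|\le2(3\bar ck\bar\ell+1)$.

Applying Markov's inequality three times gives
$$\|\varphi'''\|=O(\Delta^6k/\bar c^{\,2})\,(\bar\ell+1)=O(1/t)\,(\bar\ell+1).$$
Since $\tilde H(c)=\int_0^1\varphi'(\lambda c)\,d\lambda$, we have $\|\tilde H''\|\le\|\varphi'''\|/3$. For large $t$ it follows that
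$$H(0)-2H(1)+H(2)\le\|\tilde H''\|+4/k\le\bar\ell+1.\tag{9}$$

*Conclusion.* By (8) and (9),
$$\bar\ell\ge(\log N-1)/4=2d\log t-1/4.$$
This holds for every $r$ and every choice of the other states. Since $\log k\le d\log t$ and $\sum_rp_r\ge1/2$, inequality (7) gives
$$\mathbb E_S[\mathrm{KL}(\mathcal P_S,g(S))]\ge\tfrac12\big(d\log t-\tfrac14\big)\ge\gamma\log\log n$$
for large $n$. ∎

## C Proof for Section 5

The *approximate degree* of a Boolean function is the least degree of a real polynomial that is within $1/3$ of it everywhere. We use two published results.

- For every $\delta>0$ and every $M$, there is a DNF formula on $M$ variables with terms of size $O_\delta(1)$ and approximate degree $\Omega(M^{1-\delta/2})$ (Sherstov 2022, Theorem 1.1).
- The OR of $M$ variables has approximate degree $\Omega(\sqrt M)$ (Nisan and Szegedy 1994).

Split $v\in\{0,1\}^{7M}$ into $M$ blocks $(x,y,w)\in\{0,1\}^4\times\{1,2,3,4\}\times\{0,1\}$, with $y$ written in two bits. Let $\pi(v)\in\{0,1\}^M$ list the values $x_y\oplus w$ of the blocks. The next lemma is the pattern matrix argument of Sherstov (2011) in the form we need.

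**Lemma 6.** *If $f(v)$ is a combination of waves of weight $A\ge1$, then $u\mapsto\mathbb E[f(v)\mid\pi(v)=u]$ is everywhere within $1$ of a polynomial of degree at most $\lceil\log_2A\rceil$. Here $v$ is uniform.*

*Proof.* On one block, a wave has the form $\phi(x)\chi(y,w)$ with $|\phi|=|\chi|=1$. Its conditional mean is $\alpha+\beta(-1)^{u_j}$, where
$$\alpha=\mathbb E\phi\cdot\mathbb E\chi,\qquad\beta=\tfrac14\sum_y\phi_y\chi_y,$$
with $\phi_y=\mathbb E_x[\phi(x)(-1)^{x_y}]$ and $\chi_y=\mathbb E_w[\chi(y,w)(-1)^w]$.

Bessel's inequality gives $|\mathbb E\phi|^2+\sum_y|\phi_y|^2\le1$ and $|\mathbb E\chi|^2+\frac14\sum_y|\chi_y|^2\le1$. By Cauchy–Schwarz, $|\alpha|+2|\beta|\le1$.

In the product over blocks, the terms of degree above $D$ therefore have weight at most $2^{-D}\prod_j(|\alpha_j|+2|\beta_j|)\le2^{-D}$. Sum over the waves. ∎

**Proof for Theorem 4.**

*The model.* Let $\Phi$ be Sherstov's formula on $M=\lfloor(n-5)/14\rfloor$ variables. Each coordinate of $\pi$, and its negation, is an OR of eight terms of size four. Hence $\Phi\circ\pi$ is a DNF with terms of constant size. It has $K\le n^\kappa$ terms for a constant $\kappa$.

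Create a product for each of the $14M$ literals of $v$, four products $a,a',a'',o$, and the no-purchase option. Treat any leftover products as literals that are always true and occur in no term. Let $S_v$ contain the products of the literals that are false under $v$. A term is true exactly when none of its products lies in $S_v$.

Each customer buys the first offered product on her list, or nothing if there is none. The lists have the following weights.

| List | Weight |
|---|---|
| (the literals of a term, then $a$), for each term | $n^9$ |
| $(a)$, $(a')$, $(a'')$ | $n^4$, $n^4-1$, $n$ respectively |
| $(a',a,a'',o)$ | $1$ |
| $(j,o)$, for each literal product $j$ | $10Kn^9$ |

Probabilities are these weights divided by their total $Z\le n^{\kappa+11}$. Take $C=\kappa+12$, and set
$$S_v^-=S_v\cup\{o\},\qquad S_v'=S_v\cup\{a,a',a''\},\qquad S_v^+=S_v'\cup\{o\}.$$
Under both $S_v'$ and $S_v^+$, the weights of the customers who buy $a$, $a'$ and $a''$ are
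$$w_a=n^4+n^9\cdot\#\{\text{true terms}\},\qquad w_{a'}=n^4,\qquad w_{a''}=n.$$

We first show that if a network escapes conclusion (a), then for every $v$,
$$\text{the ratios }g_i/w_i,\ i\in\{a,a',a''\},\text{ are within a factor }n^2\text{ of one another}\tag{10}$$
at $S_v^+$. If it escapes conclusion (b), then (10) holds at $S_v'$ for every $v$.

*Escaping (a).* Set $\mu_o=1$. Give revenue $2$ to the literal products in $S_v$ and revenue $0$ to the other literal products. For $i\in\{a,a',a''\}$, set $\mu_i=\beta_i/w_i$ with $\beta_i\in[1/12,2]$. We measure true revenue in units of $1/Z$.

The first three rows of the table yield at most $4Kn^9$. Departing from $S_v^-$ on a literal product or on $o$ loses at least $10Kn^9$ in the last row. So only additions of $a,a',a''$ to $S_v^-$ can be near-optimal.

Adding all three changes the revenue by $\sum_i\beta_i-1$. Adding a nonempty proper subset $I$ changes it by at most $\sum_{i\in I}\beta_i-1+2/n$. We use two settings.

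- If all $\beta_i=1/6$, then $S_v^-$ is optimal.
- If one $\beta_i$ is $2$ and the other two are $1/12$, then $S_v^+$ is optimal.

In both settings every other assortment loses at least $1/13$ of a unit, which exceeds $\bar\mu n^{-C}$. A network that escapes (a) must therefore have the optimum among its maximizers.

Write $r_i=g_i(S_v^+)/w_i$. The predicted revenue of $S_v^+$ minus that of $S_v^-$ is $\sum_i\beta_ir_i-\lambda$, where $\lambda$ does not depend on $\beta$. The first setting gives $0<\sum_ir_i\le6\lambda$. The second then gives $2r_i+\lambda/2\ge\lambda$ for each $i$. Thus $\lambda/4\le r_i\le6\lambda$, which proves (10).

*Escaping (b).* Let the feasible assortments be $S_v'$ and $\{o\}$. Fix $i\in\{a,a',a''\}$, and put $P_i=w_i/Z$ and $P_o=\mathbb P(o\mid\{o\})$. Set $\mu_i=1$ and $\mu_o=\beta P_i/P_o$, with all other revenues zero.

The true revenues of the two assortments are $P_i$ and $\beta P_i$, and the larger is at least $\bar\mu/Z$. The predicted revenues are $g_i(S_v')$ and $\beta\lambda P_i$, where $\lambda=g_o(\{o\})/P_o$. For $\beta=n$ and for $\beta=1/n$, the wrong choice has ratio $1/n$. Escaping (b) therefore requires
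$$\lambda P_i/n\le g_i(S_v')\le n\lambda P_i,$$
which proves (10).

*The norm bound.* Since $w_a,w_{a'}\ge n^3w_{a''}$, statement (10) implies that the logits satisfy $z_a,z_{a'}>z_{a''}$. In a rectified network these two logits are thus positive, so the output rectifier leaves them unchanged.

The assortment is an affine function of $v$. By Lemma 2, for either type of output, $f(v)=z_a-z_{a'}$ is a combination of waves in $v$ of weight at most $8B^2$. By (10),
$$\frac{f(v)}{\log n}\in\begin{cases}[-2,2]&\text{if }\Phi(\pi(v))=0,\\ [3,\kappa+8]&\text{if }\Phi(\pi(v))=1.\end{cases}$$

For large $n$, Lemma 6 gives a real polynomial of degree $O(1+\log B)$ with values in $[-2.1,2.1]$ on $\Phi^{-1}(0)$ and in $[2.9,\kappa+9]$ on $\Phi^{-1}(1)$. By the Weierstrass theorem, a univariate polynomial of degree $O_\kappa(1)$ maps these intervals to within $1/3$ of $0$ and $1$ respectively.

The composition approximates $\Phi$, so $\log B=\Omega(n^{1-\delta/2})$. This exceeds $n^{1-\delta}$ for large $n$, which proves (a) and (b).

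*The Markov chain model.* Let $\Phi$ be the OR of $M=\lfloor(n-5)/32\rfloor$ variables. Then $\Phi\circ\pi$ has $8M$ terms of size four, and we may take $\kappa=1$. Give each term its own copies of its four literal products. Replace the last two rows of the table by the lists $(a')$ and $(o)$, each of weight one.

Every product now has the same successor in all lists that contain it. The model is therefore a Markov chain choice model with deterministic transitions. The weights $w_a,w_{a'},w_{a''}$ are unchanged, so the argument for (b) applies and gives $\log B=\Omega(\sqrt n)$. ∎
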